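# Sharp Consensus Times for the Distributed Adaptive Gradient Optimization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adaptive algorithm of Lin and Ren, the gain of an edge records how long its two agents have disagreed. This paper asks how long the network as a whole disagrees. Let $\gamma$ be the adaptation rate and $\lambda$ the exact-penalty threshold. On a fixed graph, gains that never pause need time $\lambda/\gamma$ to leading order as $\gamma\to0$. We determine the worst-case factor by which the adaptive law exceeds this time for $n$ agents with differentiable strictly convex objectives. On fixed graphs the factor is $2\ln n+O(1)$ for scalar states and exactly $n-1$ in every higher dimension. On switching connected graphs it is $\Theta(n^2)$ for scalar states, and it is unbounded already for three agents in the plane. For fixed graphs and objectives with condition number $\kappa$, we also prove a settling-time bound for every $\gamma$, with leading term $(\lambda/\gamma)\ln(4\kappa n^4)$. The logarithm of $\kappa$ is shown to be necessary.

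**Keywords**: Distributed optimization, Adaptive gains, Finite-time consensus, Exact penalty

## I. Introduction

Signum coupling lets a network minimize a sum of convex functions exactly, and its behavior under prescribed gains is well understood. Articles [1], [2] showed that the coupling is an exact penalty once the gain passes a threshold $\lambda$, which [1] identified as the congestion of a network flow. Articles [3], [4] proved finite-time consensus for signum protocols, and [5] found the least upper bound on the consensus time of the scalar protocol with given weights. Since no agent knows $\lambda$, articles [6]–[9] adapt the gains online. The law of Lin and Ren [10] is especially simple: each gain starts at zero and runs like a stopwatch while two neighbors differ. The convergence proof in [10] turns on whether the total time $T$ spent out of consensus, written there as $\sum_k(t_{k2}-t_{k1})$, is finite. However, [10] gives no estimate of $T$, and we know of no later one.

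This paper determines how large $T$ can be. A stopwatch is idle while its edge is in agreement, so the weakness of one edge may stay hidden until another edge has been repaired. The question is how many such delays convexity allows. With adaptation rate $\gamma\to0$, the worst-case value of $\gamma T/\lambda$ over strictly convex problems in $\mathbb R^m$ is as follows.

| | $m=1$ | $m\ge2$ |
|---|---|---|
| fixed graph | $2\ln n+O(1)$ | exactly $n-1$ |
| switching graph | between $\lfloor n^2/4\rfloor$ and $3n^2$ | $\infty$ for $n\ge3$ |

On fixed graphs we also bound the time of the *last* disagreement, for every $\gamma$. The main tools are a decreasing mechanical energy and two combinatorial potentials, a minimum spanning tree and a most overloaded cut.

Notations. $\mathcal I=\{1,\dots,n\}$ with $n\ge2$; $\|\cdot\|$ is the Euclidean norm; $u_+=\max\{u,0\}$ and $\ln_+u=(\ln u)_+$; $\mathbf e_1,\mathbf e_2,\dots$ are the coordinate vectors of $\mathbb R^m$; and $Px$ is obtained from $x=(x_1,\dots,x_n)\in\mathbb R^{nm}$ by subtracting the average from every $x_i$. For $S\subset\mathcal I$, $\partial S$ is the set of edges leaving $S$, $b(S)=\sum_{i\in S}b_i$ and $q(\partial S)=\sum_{e\in\partial S}q_e$.

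## II. Preliminaries

Let $\mathcal G=(\mathcal I,\mathcal E)$ be a connected undirected graph. Orient each edge $e=(i,j)$ arbitrarily and put $z_e=x_i-x_j$. An edge of $\mathcal G$ is *open* if $z_e\ne0$. A flow $\phi$ assigns a vector $\phi_e\in\mathbb R^m$ to each edge. Its divergence $B\phi$ is defined by $x^TB\phi=\sum_e\phi_e^Tz_e$. For gains $q_e\ge0$, let
$$V_q(x)=\sum_{e\in\mathcal E}q_e\|z_e\|,\qquad V(x)=\sum_{e\in\mathcal E}\|z_e\|,\qquad \mathcal K(q)=\{B\phi:\|\phi_e\|\le q_e\text{ for all }e\}.$$
We have $\|z_e\|\le2\|Px\|$ and $\|Px\|\le\sqrt n\,V(x)$. The subgradients of $V_q$ at $x$ are the vectors $B\phi$ with
$$\|\phi_e\|\le q_e,\qquad \phi_e^Tz_e=q_e\|z_e\|.\tag{1}$$
Any two triples $(q_e,z_e,\phi_e)$ and $(q_e',z_e',\phi_e')$ satisfying (1) obey
$$(\phi_e-\phi_e')^T(z_e-z_e')\ge(q_e-q_e')(\|z_e\|-\|z_e'\|).\tag{2}$$

**Lemma 1** [11]**.** Let $m=1$ and $\sum_ib_i=0$. Then $b\in\mathcal K(q)$ if and only if $b(S)\le q(\partial S)$ for all $S\subset\mathcal I$.

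Two elementary facts are used repeatedly. The derivative of an absolutely continuous function vanishes almost everywhere (a.e.) on each level set. If one function lies below another and they touch at an interior point where both are differentiable, their derivatives agree there.

## III. Distributed Optimization Problem

The agents seek a common minimizer of $\sum_if_i(s)$ over $s\in\mathbb R^m$.

**Assumption 1.** Each $f_i$ is convex and continuously differentiable, and its set of minimizers is nonempty and bounded.

**Assumption 2.** The graph $\mathcal G(t)=(\mathcal I,\mathcal E(t))$ is always connected and switches finitely often in each bounded interval.

Both assumptions hold throughout, and $B,V_q,\mathcal K$ refer to the current graph. With $F(x)=\sum_if_i(x_i)$, the algorithm is
$$\dot x=-\nabla F(x)-B\phi,\qquad \phi\text{ satisfying (1)},\tag{3}$$
$$\dot q_e=\gamma\,\mathrm{sgn}\|z_e\|\ \text{ if }e\in\mathcal E(t),\qquad \dot q_e=0\ \text{ otherwise},\qquad q(0)=0.\tag{4}$$
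The single-integrator algorithm of [10] is the case $\gamma=1$.

A *solution* is an absolutely continuous pair $(x,q)$ satisfying (3) and (4) a.e., where $\mathrm{sgn}\,0$ in (4) may take any value in $[0,1]$. A *$\delta$-solution* uses $\psi(u)=\min\{1,u/\delta\}$ in place of $\mathrm{sgn}\,u$ in (4). A *limit solution* is a locally uniform limit of $\delta$-solutions along a sequence $\delta\to0$.

**Remark 1.** Our upper bounds hold for all solutions. They cover the literal reading $\mathrm{sgn}\,0=0$. They also cover Filippov's convention applied to (4), which discards the null set $\{z_e=0\}$, so that the gains of active edges never pause. The lower bounds on fixed graphs are proved for all limit solutions, which model gains that do pause, as the proof in [10] requires.

**Lemma 2.** (a) The states of all solutions and $\delta$-solutions from a given $x(0)$ stay in a compact set $Y$ independent of $\gamma$ and $\delta$.

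(b) The $\delta$-solution exists and is unique. Limit solutions exist and are solutions.

(c) Let $a$ be one coordinate of $\mathbb R^m$. If $\partial f_i/\partial a\le0$ on $\{a\le c\}$ and $a_i(0)\ge c$ for all $i$, then $a_i(t)\ge c$ for all $i,t$. The symmetric statement holds for upper bounds.

**Proof:** Fix a minimizer $s^*$ of $\sum_if_i$ and let $x^*=(s^*,\dots,s^*)$. By convexity,
$$\tfrac{d}{dt}\tfrac12\|x-x^*\|^2\le F(x^*)-F(x).\tag{5}$$
Assumption 1 makes $F$ coercive, so (a) follows.

The $\delta$-system is a differential inclusion with an upper semicontinuous, nonempty, compact and convex right side. It therefore has a solution that continues as long as it stays bounded [12]. For the difference $(\Delta x,\Delta q)$ of two $\delta$-solutions, (2) gives
$$\tfrac{d}{dt}\tfrac12(\|\Delta x\|^2+\|\Delta q\|^2)\le(1+\gamma/\delta)\sum_e|\Delta q_e|\,\|\Delta z_e\|,$$
and Gronwall's inequality gives uniqueness. The $\delta$-solutions are uniformly Lipschitz on bounded intervals. Along a subsequence, $(x,q)$ converges locally uniformly and $\phi$ converges weakly. Conditions (1) and (3) pass to the limit, and $\dot q_e=\gamma$ on every interval where $e$ is open in the limit. This proves (b).

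For (c), every edge leaving $\{i:a_i<c\}$ is open and pulls this set toward larger $a$. Hence $\sum_i(c-a_i)_+$ is nonincreasing. ∎

Put $b=-\nabla F(x^*)$, so that $\sum_ib_i=0$, and define
$$D(x)=F(x)-F(x^*)+b^Tx\ge0,\qquad E_q(x)=F(x)-F(x^*)+V_q(x).\tag{6}$$
The point $x^*$ minimizes $E_q$, that is, $E_q\ge0$, exactly when $b\in\mathcal K(q)$. Following [1], the *threshold* $\lambda$ is the least number such that $b\in\mathcal K(\lambda,\dots,\lambda)$ for every graph that occurs. Since $b^Tx\le\lambda V(x)$,
$$E_q(x)\ge\sum_{e}(q_e-\lambda)\|z_e\|.\tag{7}$$

Let $T[t_0,t_1]$ be the measure of $\{t\in[t_0,t_1]:Px(t)\ne0\}$. The *disagreement time* is $T=T[0,\infty)$. The *settling time* $T_s\ge T$ is the first time after which $Px$ vanishes identically. A *problem* consists of $\mathcal G(\cdot)$, the $f_i$ and $x(0)$. For a problem with $\lambda>0$, we study
$$\rho=\limsup_{\gamma\to0}\ \sup_{\text{solutions}}\ \frac{\gamma T}{\lambda}.$$

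**Remark 2.** On a fixed graph, slow adaptation is equivalent to large objectives. If $(x,q)$ solves the algorithm of [10] for the objectives $Kf_i$, then $(x(t/K),q(t/K)/K)$ solves (3) and (4) for the $f_i$ with $\gamma=K^{-2}$. The ratio $\gamma T/\lambda$ is unchanged.

## IV. Main Results

### A. Basic Estimates

The first lemma is a variant of the usual quadratic Lyapunov argument of adaptive control.

**Lemma 3.** Along a solution, let $w_e(t)\in[0,1]$ be measurable and vanish unless $e$ is open. Let $\Lambda\ge0$, and let $\Psi\ge0$ be absolutely continuous with $\dot\Psi\le\sum_e[\Lambda-q_e(t)+q_e(t_0)]w_e$ a.e. on $[t_0,t_1]$. Then
$$\gamma\int_{t_0}^{t_1}\sum_ew_e\,dt\le n^2\Lambda+n\sqrt{\gamma\Psi(t_0)}.$$

**Proof:** Put $a_e(t)=\gamma\int_{t_0}^tw_e\le q_e(t)-q_e(t_0)$. Then $2\gamma\Psi+\sum_e(a_e-\Lambda)^2$ is nonincreasing, where the sum runs over the $M\le n^2/2$ pairs of agents. The Cauchy–Schwarz inequality gives $\sum_ea_e\le M\Lambda+\sqrt{M(M\Lambda^2+2\gamma\Psi(t_0))}$, which implies the claim. ∎

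**Lemma 4.** If $\mathrm{dist}(-P\nabla F(x(t)),\mathcal K(q(t_0)))\le\beta$ on $[t_0,t_1]$, then
$$\gamma T[t_0,t_1]\le2n^3\big(\beta+\sqrt{\gamma\|Px(t_0)\|}\big).$$
In particular, $T<\infty$.

**Proof:** Let $r=\|Px\|$. By (3) and the hypothesis,
$$r\dot r\le\beta r+V_{q(t_0)}(x)-V_{q(t)}(x)\le\sum_e[\sqrt n\beta-q_e(t)+q_e(t_0)]\|z_e\|.$$
Apply Lemma 3 with $\Psi=r/2$, $\Lambda=\sqrt n\beta$ and $w_e=\|z_e\|/(2r)$ on the current edges, taking $w_e=0$ when $r=0$. Whenever $r>0$ we have $\sum_ew_e\ge1/(2\sqrt n)$, and the bound follows. For the last assertion take $t_0=0$ and $\beta=\max_Y\|\nabla F\|$. ∎

Although (3) is of first order, the stopwatch law gives it a mechanical energy,
$$H=\tfrac12\|\dot x\|^2+\gamma V(x),\qquad H(0)=H_0=\tfrac12\|\nabla F(x(0))\|^2+\gamma V(x(0)).$$
Write $E(t)=E_{q(t)}(x(t))$.

**Lemma 5.** Let the graph be fixed and the $f_i$ be $\mu$-strongly convex, where $\mu=0$ is allowed. For every solution, for $t_1=0$ or a.e. $t_1$, and for a.e. $t_2>t_1$,
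$$H(t_2)+\mu\int_{t_1}^{t_2}\|\dot x\|^2dt\le H(t_1).\tag{8}$$
Moreover, a.e.,
$$\dot E=-\|\dot x\|^2+\gamma V(x),\tag{9}$$
$$\|\dot x(t)\|^2\le C(\gamma+1/t).\tag{10}$$
The constant $C$ depends only on the problem, and (10) also holds for $\delta$-solutions.

**Proof:** We use the difference-quotient method for monotone evolutions [13]. Let $\Delta$ be the forward difference with step $h$. By (2),
$$\tfrac{d}{dt}\tfrac12\|\Delta x\|^2\le-\mu\|\Delta x\|^2-\sum_e\Delta q_e\,\Delta\|z_e\|.$$
Integrate between two points of differentiability, divide by $h^2$ and let $h\to0$. Dominated convergence applies because $x$ and $q$ are locally Lipschitz. The point $0$ is admissible because $\|\phi_e\|\le\gamma t$. Since $\frac d{dt}\|z_e\|=0$ a.e. on $\{z_e=0\}$, we have $\dot q_e\frac d{dt}\|z_e\|=\gamma\frac d{dt}\|z_e\|$ a.e. This gives (8). Identity (9) follows from $q_e\frac d{dt}\|z_e\|=\phi_e^T\dot z_e$ a.e. Together they give
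$$tH(t)\le\int_0^tH\le\tfrac12\big(F(x(0))-\min F\big)+\tfrac32\gamma t\max_YV,$$
which proves (10). For a $\delta$-solution, replace $V$ in $H$ by $\sum_e\int_0^{\|z_e\|}\psi\le V$ and replace equality in (9) by $\le$. ∎

Since $-\dot x\in\partial E_q(x)$ a.e., (10) and continuity yield, for all $t>0$ and all $y$,
$$E_{q(t)}(x(t))\le E_{q(t)}(y)+\sqrt{C(\gamma+1/t)}\,\|y-x(t)\|.\tag{11}$$

**Lemma 6.** Consider a problem on a fixed graph and a sequence of solutions with $\gamma\to0$. Suppose that $\gamma t_\gamma\to\tau\in(0,\infty)$ and $q(t_\gamma)\to q^0$.

(a) If $b\in\mathcal K(q^0)$, then $\limsup\gamma T\le\tau$.

(b) If $b\notin\mathcal K(q^0)$, then $\liminf\gamma T\ge\tau$.

**Proof:** The gradient $\nabla D=\nabla F+b$ vanishes wherever $D=0$. By compactness, $D(x)\to0$ with $x\in Y$ implies $\nabla F(x)\to-b$.

In case (a), $D\le E_{q^0}$. The gains are nondecreasing, so (11) with $y=x^*$ gives
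$$D(x(t))\le E_{q(t)}(x(t))+o(1)\le o(1)$$
uniformly for $t\ge t_\gamma$. Lemma 4 then applies from $t_\gamma$ with $\beta=o(1)$, and $\gamma T[t_\gamma,\infty)\to0$.

In case (b), consider a consensus time $t\in[\gamma^{-1/2},t_\gamma]$ at which (3) and (10) hold. There $D(x)=E_q(x)=o(1)$ by (11). Hence $B\phi=-\nabla F(x)-\dot x=b+o(1)$, uniformly in $t$. But $B\phi$ lies in $\mathcal K(q(t_\gamma))$, whose distance from $b$ stays bounded away from zero. So for small $\gamma$ there is no such time. ∎

Since $q_e\le\gamma t$, Lemma 6 shows that on a fixed graph $\liminf\gamma T\ge\lambda$ for all solutions, and that $\gamma T\to\lambda$ when $q_e=\gamma t$. Thus $\rho$ measures the cost of letting the gains pause.

### B. Fixed Graphs

**Theorem 1.** Suppose that the graph is fixed and $\lambda>0$.

(i) In every dimension, $\rho\le n-1$.

(ii) If $m=1$ and the $f_i$ are strictly convex, then $\rho\le1+\frac12+\dots+\frac1c<2\ln n$, where $c=\max_S|\partial S|$.

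**Proof:** Take a sequence of solutions with $\gamma\to0$ along which $\gamma T/\lambda\to\rho$. We pass to subsequences freely.

First, we prove (i). Let $\Theta(t)$ be the weight of a minimum spanning tree for the weights $\min\{q_e(t),\lambda\}$. It is Lipschitz and nondecreasing, with values in $[0,(n-1)\lambda]$.

Suppose that $E(t)<0$. By (7), some open edge $e$ has $q_e<\lambda$. In a minimum spanning tree, every edge of the path joining the ends of $e$ has weight at most $q_e$. One of these edges is open, because the ends of $e$ disagree. The weight of this tree therefore grows at rate at least $\gamma$. It touches $\Theta$ from above, so $\dot\Theta\ge\gamma$ at a.e. such time. Consequently, $\{t:E(t)<0\}$ has measure at most $(n-1)\lambda/\gamma$.

Given $\eta>0$, we can thus choose $t_\gamma$ with $E(t_\gamma)\ge0$ and $\eta\le\gamma t_\gamma\le(n-1)\lambda+2\eta$. Let $q(t_\gamma)\to q^0$. By (11), $E_{q^0}\ge0$ everywhere, so $b\in\mathcal K(q^0)$. Apply Lemma 6(a) and let $\eta\to0$.

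Next, we prove (ii). The functions $\tau\mapsto q_e(\tau/\gamma)$ are 1-Lipschitz, so we may assume that they converge locally uniformly to $\hat q_e(\tau)$. By strict convexity, $E_{\hat q(\tau)}$ has a unique minimizer $\hat x(\tau)$, which is continuous in $\tau$. By (11), $x(\tau/\gamma)\to\hat x(\tau)$ for each $\tau>0$. Fatou's lemma then shows that $\hat q_e$ has slope one on every interval where $e$ is open for $\hat x$.

Define $\Phi(\tau)=\max_S[b(S)-\hat q(\partial S)]\ge0$. We claim that $S_\tau=\{i:\hat x_i(\tau)>s^*\}$ attains this maximum. Choose $\phi$ satisfying (1) at $(\hat q,\hat x)$ with $B\phi=-\nabla F(\hat x)$. For every $S$,
$$b(S)-\hat q(\partial S)\le\sum_{i\in S}\big(b_i-(B\phi)_i\big)=\sum_{i\in S}\big(f_i'(\hat x_i)-f_i'(s^*)\big).$$
The right side is largest for $S=S_\tau$. For that set the inequality is an equality by (1), which proves the claim.

Every edge of $\partial S_\tau$ is open for $\hat x(\tau)$, and $\Phi\le b(S_\tau)\le\lambda|\partial S_\tau|$. Hence, a.e.,
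$$\Phi'=-|\partial S_\tau|\le-\lceil\Phi/\lambda\rceil.$$
We have $\Phi(0)\le c\lambda$, and $\Phi$ spends time at most $\lambda/k$ in $((k-1)\lambda,k\lambda]$. So $\Phi$ vanishes by $\tau=\lambda\sum_{k\le c}1/k$, and Lemmas 1 and 6(a) give the bound. Finally, $c\le n^2/4$ and $1+\ln(n^2/4)<2\ln n$. ∎

**Remark 3.** The harmonic sum arises as in the analysis of greedy set cover [14]. Here no agent searches for the most overloaded cut. The scalar dynamics expose it as a level set of the states.

A finite $T$ does not by itself prevent consensus from breaking infinitely often. The next theorem rules this out.

**Theorem 2.** Suppose that the graph is fixed and the $\nabla f_i$ are locally Lipschitz. Then every solution has $T_s<\infty$. If the $f_i$ are $\mu$-strongly convex with $L$-Lipschitz gradients, $\mu>0$ and $\kappa=L/\mu$, then for every $\gamma>0$,
$$T_s\le\frac\lambda\gamma\ln(4\kappa n^4)+\frac5{2\mu}\ln_+\frac{192\,n^7L^2H_0}{\gamma^2}+\frac3L.\tag{12}$$
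In particular, $\rho\le\ln(4\kappa n^4)$.

**Proof:** First, we show that small energy locks the consensus. Let $L>0$ be a Lipschitz constant of $\nabla F$ on $Y$, and put $H_*=\gamma^2/(32n^7L^2)$. We claim that if $H\le H_*$ a.e. after $t_1$, then $T_s\le t_1+3/L$.

Let (3) hold at $t_0\ge t_1$, so that $-P\nabla F(x(t_0))\in P\dot x(t_0)+\mathcal K(q(t_0))$. Lemma 4 applies on $[t_0,t_0+\ell]$ with $\beta=\|P\dot x(t_0)\|+L\ell\sqrt{2H_*}$. It gives
$$T[t_0,t_0+\ell]\le\frac\ell2+\frac{2n^3}\gamma\Big(\|P\dot x(t_0)\|+\sqrt{\gamma\|Px(t_0)\|}\Big).\tag{13}$$
For a.e. $t_0$ the last term is at most $1/L$, because $\|P\dot x\|^2\le2H_*$ and $\gamma\|Px\|\le\sqrt nH_*$. Hence consensus holds on a subset of $[t_1,t_1+3/L]$ of positive measure.

Let $\mathcal R$ be the closure of the set of times $t_0\ge t_1$ at which (3) holds and $Px=P\dot x=0$. It consists of consensus times and contains almost all of those after $t_1$. By (13) and continuity, $T[t_0,t_0+\ell]\le\ell/2$ for all $t_0\in\mathcal R$ and $\ell>0$. If an interval complementary to $\mathcal R$ began at some $t_0\in\mathcal R$, we would have $T[t_0,t_0+\ell]=\ell$ for small $\ell$. So $\mathcal R$ is a half-line, and the claim follows.

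Since $T<\infty$ and $x$ is bounded, $\int_0^\infty V<\infty$. Then (9) gives $\int_0^\infty H<\infty$, and (8) gives $H\to0$. Thus $T_s<\infty$.

Next, we estimate $t_1$ in the strongly convex case. Let $W=\frac3{2\mu}H-E$. By (8) and (9), outside a null set of times, $W$ is nonincreasing and $\dot W\le-H$. Strong convexity of $E_q$ and $E_q(x^*)=0$ give $E\le\|\dot x\|^2/(2\mu)$, so $H\le2\mu W$.

There are three bounds in the other direction:
$$-E\le\frac{\|b\|^2}{2\mu}\le\frac{\lambda^2n^3}{2\mu},\qquad -E\le\lambda V\le\frac{\lambda H}\gamma,$$
$$-E\le\|\dot x\|\,\|Px\|+\frac L2\|Px\|^2\le\frac H\mu+\frac{LnH^2}{\gamma^2}.$$
The first follows from strong convexity of $F$, and the second from (7). The third follows from
$$F(x^*)\le F(x-Px)\le F(x)-\nabla F(x)^TPx+\tfrac L2\|Px\|^2$$
and $-\nabla F(x)^TPx=\dot x^TPx+V_q(x)$. Therefore $W\le g(H)\le g(H_0)$, where
$$g(h)=\frac{5h}{2\mu}+\min\Big\{\frac{Lnh^2}{\gamma^2},\ \frac{\lambda h}\gamma,\ \frac{\lambda^2n^3}{2\mu}\Big\}.$$

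It follows that $\dot W\le-g^{-1}(W)$. Put $h_1=H_*/6$. If $H_0\le h_1$, take $t_1=0$. Otherwise $W$ falls to $g(h_1)$ within time
$$t_1=\int_{h_1}^{H_0}\frac{g'(h)}h\,dh\le\frac5{2\mu}\ln\frac{H_0}{h_1}+\frac\lambda\gamma\Big(2+\ln\frac{\kappa n^4}2\Big).$$
Here we used that the minimum in $g$ changes branch at $h=\lambda\gamma/(Ln)$ and at $h=\lambda\gamma n^3/(2\mu)$. After $t_1$ we have $H\le2\mu g(h_1)\le6h_1=H_*$. The claim above now gives (12). ∎

**Remark 4.** Article [10] states finite-time consensus without a time estimate. In (12), the topology enters the leading term only through $\lambda$, and the initial state enters only through a logarithm. After $T_s$, all agents follow the centralized gradient flow of $\frac1n\sum_if_i$ exactly.

### C. Switching Graphs

**Theorem 3.** Suppose that $m=1$. For every switching graph, every $\gamma>0$ and every solution,
$$\gamma T\le3n^2\lambda+3n\Big(\gamma\sum_i|x_i(0)-s^*|\Big)^{1/2}.$$
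In particular, $\rho\le3n^2$.

**Proof:** On the current graph write $b=B\phi^*$ with $|\phi_e^*|\le\lambda$. Then $\dot x=-g+B(\phi^*-\phi)$, where $g_i=f_i'(x_i)-f_i'(s^*)$. Let $\bar x$ be the average state and $S=\{i:x_i>\bar x\}$. With $\mathrm{sgn}\,0=0$, put
$$3\Psi=\sum_i|x_i-s^*|+\sum_i(x_i-\bar x)_+,\qquad \pi_i=\mathrm{sgn}(x_i-s^*)+1_S(i).$$
Since $\pi_i$ is a nondecreasing function of $x_i$, (1) gives $\pi^TB\phi=\sum_eq_e|\pi_i-\pi_j|$. Hence, a.e.,
$$3\dot\Psi=-\sum_i|g_i|-\sum_i\Big(1_S(i)-\frac{|S|}n\Big)g_i+\pi^TB(\phi^*-\phi)\le\sum_{e=(i,j)\in\mathcal E(t)}(\lambda-q_e)|\pi_i-\pi_j|.$$
Apply Lemma 3 with $t_0=0$, $\Lambda=\lambda$ and $w_e=|\pi_i-\pi_j|/3$ on the current edges. Out of consensus, some current edge leaves $S$, so $\sum_ew_e\ge1/3$. Finally, $\Psi(0)\le\sum_i|x_i(0)-s^*|$. ∎

## V. Extremal Examples

The examples below show that the preceding bounds are sharp. In each of them the objectives are strongly convex with Lipschitz gradients, $s^*=0$, $\lambda=1$ and $x(0)=0$. The agents therefore start in consensus at the optimum. We use the convex function $\chi_\epsilon$ defined by
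$$\chi_\epsilon(0)=0,\qquad \chi_\epsilon'(u)=-\min\{1,(1-u/\epsilon)_+\}.$$

**Theorem 4.** (i) For $m\ge2$ and $0<\eta\le1/8$, there is a problem on a star for which all limit solutions satisfy $\liminf_{\gamma\to0}\gamma T\ge(1-3\eta)(n-1)$.

(ii) For $m\ge3$ and $\kappa\ge n^5$, there is a problem on a star with condition number at most $\kappa$ for which all limit solutions satisfy $\liminf_{\gamma\to0}\gamma T\ge c_0\min\{n,\ln\kappa\}$. Here $c_0>0$ is an absolute constant.

**Proof:** The center will slide along a circle, and this motion will expose the leaves one at a time.

First, we define the problem. Let $1\le N\le n-1$. Take $(\omega,A)=(1,N)$ for (i) and $(\omega,A)=(1/2,1)$ for (ii). In both cases $\sum_{k<j\le N}\omega^j\le A\omega^k$. Set
$$\vartheta=\frac\eta{6A},\qquad\theta_k=\vartheta^k,\qquad\sigma=(\omega\vartheta^2)^N,\qquad\epsilon=\frac{\sigma^2}{16n},\qquad\mu=\frac{\epsilon^2}{6n}.$$
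For $k\le N$ define the unit vectors
$$v_k=\mathbf e_1\cos\theta_k+\mathbf e_2\sin\theta_k,\qquad u_k=\omega^kv_k+\sqrt{1-\omega^{2k}}\,\mathbf e_3.$$
The last term is absent when $\omega=1$. Put $u_k=0$ for $N<k<n$, and $U=\sum_ku_k$. Let $\Omega$ be the closed unit disk with center $\mathbf e_1$ in the plane of $\mathbf e_1,\mathbf e_2$. Agent $n$ is the center of the star, edge $k$ is $(k,n)$, and
$$f_k(s)=\chi_\epsilon(u_k^Ts)+\frac\mu2\|s\|^2\quad(k<n),\qquad f_n(s)=U^Ts+\frac{\mathrm{dist}^2(s,\Omega)}{2\epsilon}+\frac\mu2\|s\|^2.$$
Then $s^*=0$ and $b_k=u_k$ for $k<n$. So $b\in\mathcal K(q)$ exactly when $q_k\ge1$ for all $k\le N$. Also,
$$F(x)-\tfrac\mu2\|x\|^2\ge-\tfrac12N\epsilon-2N-\tfrac12N^2\epsilon\ge-3n,$$
so (5) gives $\mu\|x\|\le\sqrt{6n\mu}=\epsilon$ at all times. By (10), for small $\gamma$ every $\delta$-solution has $\|\dot x\|\le\epsilon$ for a.e. $t\ge\eta/\gamma$.

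Next, consider such a time at which $q_k\le1-2\eta$ for some $k<N$. We show that edge $k+1$ can be open only if $q_{k+1}\le\eta$.

Put $y_j=-\chi_\epsilon'(u_j^Tx_j)\in[0,1]$. The equation of leaf $k$ gives $y_k\le q_k+2\epsilon\le1-\eta$. Let $p$ be the point of $\Omega$ nearest to $x_n$. Summing (3) over all agents gives
$$\Big\|\frac{x_n-p}\epsilon+\sum_{j\le N}(1-y_j)u_j\Big\|\le2n\epsilon=\frac{\sigma^2}8.\tag{14}$$
The planar part of the sum is $w=\sum_{j\le N}(1-y_j)\omega^jv_j$, and $\|w\|\ge\eta\omega^N/2\ge\sigma$. Its polar angle $\alpha\in[0,\vartheta]$ satisfies
$$\|w\|\sin(\alpha-3\theta_{k+1})=\sum_{j\le N}(1-y_j)\omega^j\sin(\theta_j-3\theta_{k+1})\ge\omega^k\Big(\frac{\eta\theta_k}2-3A\theta_{k+1}\Big)=0.$$
Hence $\alpha\ge3\theta_{k+1}$, and
$$u_{k+1}^T\Big(\mathbf e_1-\frac w{\|w\|}\Big)=\omega^{k+1}\big[\cos\theta_{k+1}-\cos(\alpha-\theta_{k+1})\big]\ge\omega^{k+1}\theta_{k+1}^2\ge\sigma.$$

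By (14), the planar part of $x_n-p$ is nonzero, so its direction is the outer unit normal $p-\mathbf e_1$ of the disk. By (14) again, this direction is within $\sigma/4$ of $-w/\|w\|$, and $\|x_n-p\|\le n\epsilon\le\sigma/4$. Therefore $u_{k+1}^Tx_n\ge\sigma/2\ge\epsilon$, which means that $\nabla f_{k+1}(x_n)=\mu x_n$. If $z=x_{k+1}-x_n\ne0$, monotonicity of $\nabla f_{k+1}$ gives
$$q_{k+1}\|z\|=-\big(\dot x_{k+1}+\nabla f_{k+1}(x_{k+1})\big)^Tz\le-(\dot x_{k+1}+\mu x_n)^Tz\le2\epsilon\|z\|.$$
Thus $q_{k+1}\le2\epsilon\le\eta$, as asserted.

Before time $\eta/\gamma$ all gains are at most $\eta$, and the gains of a $\delta$-solution grow only on open edges. It follows that $q_{k+1}\le\eta$ for as long as $q_k\le1-2\eta$. Since $\dot q_k\le\gamma$, induction gives $q_k\le1-2\eta$ for $\gamma t\le k(1-3\eta)$. This bound passes to limit solutions, and Lemma 6(b) yields $\liminf\gamma T\ge N(1-3\eta)$. Taking $N=n-1$ proves (i).

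For (ii), take $\eta=1/8$. The condition number is at most $1+6n/\epsilon^3\le n^4C_0^N$ for an absolute constant $C_0>1$. Choose $N=\min\{n-1,\lfloor\ln\kappa/(5\ln C_0)\rfloor\}$. If this number is zero, use instead isotropic quadratics with a common curvature and the general bound $\liminf\gamma T\ge\lambda$. ∎

By Theorems 1, 2 and 4, the worst-case ratio on fixed graphs is $\Theta(\min\{n,\ln\kappa\})$ when $m\ge3$ and $\kappa\ge n^5$.

**Theorem 5.** For $m=1$ and every $n$, there is a problem on a fixed graph for which all limit solutions satisfy $\liminf_{\gamma\to0}\gamma T\ge2\ln n-C_1$. Here $C_1$ is an absolute constant.

**Proof:** We may assume $n\ge27$. Divide the agents into layers $0,\dots,N$ of sizes $n_0\ge\dots\ge n_N\ge1$, with $N\ge2$, and put $n_{N+1}=0$. Join layers $k-1$ and $k$ by all $c_k=n_{k-1}n_k$ possible edges, oriented from layer $k$ to layer $k-1$. Let $\tau_k=1-c_{k+1}/c_k$. Choose $\epsilon>0$ so that $2\epsilon$ is smaller than $1/N$ and than every positive $\tau_k$, and put $\mu=\epsilon/(2n^2)$.

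In layer $0$ let $f_i'(s)=s+n_1$. In layer $k\ge1$ let
$$f_i'(s)=\mu s-(n_{k-1}-n_{k+1})\,y_k(s),\qquad y_k(s)=\min\{1,(N-k+1-s)_+\}.$$
Then $s^*=0$, and $b$ is the divergence of the flow that equals $1$ on every edge. Any flow with this divergence carries a total of $c_N$ across the last cut, so $\lambda=1$. By Lemma 2(c), all states stay in $[-n_1,N]$.

First, we show that the cuts are loaded one after another. By uniqueness, a $\delta$-solution is invariant under permutations within layers. Write $\xi_k$ for the state of layer $k$ and $y_k$ for $y_k(\xi_k)$. Write $q_k$ for the common gain and $J_k$ for the total flow between layers $k$ and $k-1$. For small $\gamma$, (10) gives $\|\dot x\|\le\epsilon/(2n)$ for a.e. $t\ge\epsilon/\gamma$. At these times, summing (3) over the layers $j\ge k$ gives
$$|J_k-R_k|\le\epsilon,\qquad R_k=\sum_{j\ge k}(c_j-c_{j+1})y_j.\tag{15}$$

Suppose that $k<N$ and $R_{k+1}>\epsilon$. Let $j>k$ be the first index with $y_j>0$. For $k<l\le j$ we have $J_l\ge R_{k+1}-\epsilon>0$, so $\xi_{l-1}\le\xi_l$. Thus $\xi_k\le\xi_j<N-j+1\le N-k$, which gives $y_k=1$. Then (15) gives $c_kq_k\ge J_k>c_k-c_{k+1}$, that is, $q_k>\tau_k$.

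Consequently, while $q_k\le\tau_k$, every $l>k$ has $|J_l|\le2\epsilon$, and cut $l$ can be open only if $q_l\le2\epsilon$. Before time $\epsilon/\gamma$ all gains are at most $\epsilon$. So all $q_l$ with $l>k$ remain at most $2\epsilon$ for as long as $q_k\le\tau_k$. Induction over the indices with $\tau_k>0$ shows that $q_N\le2\epsilon<1$ for $\gamma t\le\sum_{k<N}\tau_k-2N\epsilon$. Passing to limit solutions and applying Lemma 6(b), we obtain
$$\liminf\gamma T\ge\sum_{k=1}^{N-1}\tau_k-1.$$

Next, we choose the sizes. Let $N+1=\lfloor\sqrt{n/3}\rfloor$, $A=(N+1)^2\ge n/12$ and $n_k=\lceil A/(k+1)^2\rceil$ for $0\le k\le N$. These sizes sum to at most $3A\le n$. With $\ell_k=\ln(n_{k-1}/n_k)$, we have $\tau_k=1-\exp(-\ell_k-\ell_{k+1})$ for $k<N$, and $\sum_{k=1}^N\ell_k=\ln A$. Therefore
$$\sum_{k=1}^{N-1}\tau_k\ge2\ln A-\ell_1-\ell_N-2\sum_{k=1}^N\ell_k^2.$$
Now $\ell_k\le n_{k-1}/n_k-1\le3/k+1/n_k$, and the indices with $\ell_k>0$ have distinct values of $n_k$. So $\ell_k\le4$ and $\sum_k\ell_k^2\le10\pi^2/3$. Finally, place the unused agents in layer $0$. This can only increase $\tau_1$ and leaves the other $\tau_k$ unchanged. ∎

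**Theorem 6.** There are problems with periodic switching and dwell time at least $1$ for which every solution satisfies the following.

(i) For $m=1$: $\gamma T\ge(1-\gamma)\lfloor n^2/4\rfloor$.

(ii) For $m\ge2$, $n\ge3$ and any prescribed $A\ge1$: $\gamma T\ge A-\gamma$ whenever $\gamma\le1/8$.

**Proof:** First, we prove (i). Let $f_i(s)=s^2/2-b_is$ with $b_1=1$, $b_n=-1$ and all other $b_i=0$. Keep a fixed path on the first $\lfloor n/2\rfloor$ agents and another on the rest. Join the two paths by a single bridge, and cycle through the $c=\lfloor n^2/4\rfloor$ possible bridges for one time unit each. At a.e. consensus time $B\phi=b$, so the current bridge has gain at least $1$. That gain is at most $\gamma(t/c+1)$, and (i) follows.

Next, we prove (ii). A rarely used edge will stay weak, and each use of it will disturb the network for a whole period. Let
$$\Pi=8A,\qquad\mu=\frac1\Pi,\qquad\epsilon=\frac1{20n},\qquad\theta=\frac1{125A\Pi}.$$
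Agents $1,\dots,n-1$ form a fixed path. Agent $n$ is joined to agent $1$ on the intervals $[k\Pi,k\Pi+1)$, $k\ge0$, and to agent $2$ otherwise. Write $a,d$ for the first two coordinates of $s$. Let $\zeta'(u)$ be $10Au/(\theta\epsilon)$ truncated to $[-5A,5A]$. Each $f_i$ equals $\frac\mu2\|s\|^2$, with the additional terms
$$\zeta(d-\theta a)-a\ \ (i=1),\qquad\zeta(d)\ \ (i=2),\qquad\chi_\epsilon(-a)\ \ (i=n).$$
Then $s^*=0$, $b_1=-b_n=\mathbf e_1$, the other $b_i$ vanish, and $\lambda=1$. By Lemma 2(c), $a_i\ge-\epsilon$ always.

Consider times $t\le A/\gamma$. All gains are at most $A$, and the gain of $(1,n)$ is at most $\gamma(t/\Pi+1)\le1/4$. While this edge is in use, $Z=\sum_{i<n}a_i$ satisfies
$$\dot Z\ge1-5A\theta-\tfrac14-\mu Z\ge\tfrac12-\mu Z.$$
Hence $\Sigma=\sum_{i\le n}a_i$ is at least $\frac12\exp(-\mu)-n\epsilon\ge\frac14$ at the end of each such interval. At all times $\dot\Sigma\ge-5A\theta-\mu\Sigma$. Over the following period, therefore, $\Sigma\ge\frac14\exp(-1)-\frac1{25}>n\epsilon$. Thus $\Sigma>n\epsilon$ throughout $[1,A/\gamma]$.

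At a.e. consensus time all velocities are equal. Agent $n$ has degree one, and agents $1$ and $2$ have degree at most three. Comparing the $d$-components of their equations gives $|\zeta'(d-\theta a)|\le4A$ and $|\zeta'(d)|\le4A$. These inequalities force $|a|\le\frac45\epsilon$, contradicting $na=\Sigma>n\epsilon$. So the agents disagree a.e. on $[1,A/\gamma]$. ∎

## VI. Conclusions

This paper studied the time that the Lin–Ren algorithm spends out of consensus. For slow adaptation, its worst-case ratio to the ideal time $\lambda/\gamma$ was found exactly for vector states on fixed graphs, and up to an additive constant for strictly convex scalar problems. Under switching, the ratio was shown to be quadratic in $n$ on the line and unbounded in the plane. An explicit settling-time bound, logarithmic in the condition number, was proved on fixed graphs for every adaptation rate. The exact constant for scalar switching problems and the necessity of strict convexity in Theorem 1(ii) remain open, and the double-integrator algorithm of [10] was not treated.
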